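\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\Norm}{\mathcal{N}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\kl}[2]{\mathrm{D}_{\mathrm{KL}}\left(#1\,\|\,#2\right)}
\newcommand{\bX}{\bar X}
\newcommand{\bZ}{\bar Z}

\title{Exact Gaussian Coresets via Shrinkage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An exact Bayesian coreset is a reweighted part of a dataset that has the same
posterior as the whole. Chen, Xu, and Campbell showed that in the
$d$-dimensional Gaussian location model, about $d\log_2 N$ of the $N$
observations, chosen uniformly at random, support an exact coreset with high
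probability. Their proof combines a covering of the sphere with several tail
estimates. We give a short, self-contained proof that needs neither. It rests
on a covariance identity: centring a subsample at the full-data mean is the
same, in distribution, as centring it at a \emph{shrunken copy of its own
mean}. Convexity then removes the full dataset from the problem, and what
remains is a calculation with fair coins. The conclusion is also stronger. A
subsample of size $M$ fails to support an exact coreset with probability at
most $\binom{M}{d-1}2^{d-M}$, however large $N$ is.
\end{abstract}

\section{Introduction}\label{sec:intro}

Most algorithms for Bayesian inference evaluate the log-likelihood many times,
and each evaluation touches every observation. \emph{Bayesian coresets}
\cite{Huggins16} reduce this cost by keeping a few observations and weighting
them to stand in for the rest. A convenient construction is to draw the
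observations uniformly at random and then optimize only the weights
\cite{Chen22,Jankowiak22,Naik22}. The main theoretical result of Chen, Xu, and
Campbell \cite[Prop.~3.1]{Chen22} justifies this in the Gaussian location
model: with roughly $d\log_2 N$ points, the optimally weighted subsample
reproduces the posterior exactly, except with probability asymptotically at
most $N^{-d/2}(\log N)^{d/2}$.

As observed in \cite{Chen22}, the task is to show that the mean of the full
dataset lies in the convex hull of the subsample. This point is random, and it
depends on the subsample. The original proof handles it by showing that the
hull contains a ball around the origin and that the mean falls in that ball.
This takes a sphere covering theorem \cite{Boroczky03}, two chi-squared tail
bounds, and a joint choice of the covering scale and the radius. Later results
cover more models but do not supply the same rate. Naik, Rousseau, and Campbell
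\cite[Thm.~4.1]{Naik22} treat finite-dimensional families of log-likelihoods
and obtain failure probability $\omega(1/N)$ at logarithmic size, while
Campbell \cite{Campbell24} obtains bounded error, rather than exactness, in
much greater generality. One could also apply the halfspace depth bounds of
Hayakawa, Lyons, and Oberhauser \cite{Hayakawa23} to the mean of the unselected
data, but this again calls for an estimate of how far that mean is from the
origin.

The key insight of this work is that no such estimate is needed. The hull of
the subsample is \emph{at least as likely} to contain the full-data mean as it
is to contain the true mean (Lemma~\ref{lem:shrink}), and this follows from one
covariance calculation and the definition of convexity. The probability of
containing the true mean is classical \cite{Wendel62}, and the bound we need on
it has a one-paragraph proof (Lemma~\ref{lem:origin}). Together these give a
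guarantee that holds for every $N$ and does not depend on it
(Proposition~\ref{prop:main}), from which the original result follows with
room to spare (Corollary~\ref{cor:original}). The comparison loses nothing as
$N\to\infty$ (Proposition~\ref{prop:sharp}). The proofs are in the appendix.
We do not revisit the separate results of \cite{Chen22} on tempering and
momentum quasi-refreshment.

Several ingredients have earlier sources. Lemma~\ref{lem:origin} is a weak form
of Wendel's formula, proved by the standard union bound over supporting
hyperplanes; see \cite[Sec.~3]{Hayakawa23} for a related argument. Subtracting
a fraction of a group mean to adjust equal correlations is a familiar device in
random effects models \cite{Fuller73}. For $d=1$, our comparison is a case of
Slepian's inequality \cite{Slepian62}. The closest geometric work is that of
Kabluchko and Zaporozhets \cite{Kabluchko20}, who use cones spanned by
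equiangular vectors to compute the probability that a Gaussian hull contains an
\emph{independent} Gaussian point. In their language, and that of
\cite{Gotze19}, Lemma~\ref{lem:shrink} reflects the fact that such a cone with
obtuse angles contains an orthant. Our contribution is the comparison for the
full-data mean, which we have not found stated elsewhere, and the resulting
proof of the coreset theorem.

\section{Background}\label{sec:background}

\subsection{Bayesian coresets}\label{sec:coresets}

The Gaussian location model on $\reals^d$ has prior $\Norm(0,I)$ and likelihood
$\Norm(\theta,I)$. We assume that the data $X_1,\dots,X_N$ are i.i.d.\
$\Norm(\theta_0,I)$ for some fixed $\theta_0\in\reals^d$, and write
$\bX=\frac1N\sum_{n=1}^N X_n$. A uniform subsample of size $M$ is drawn without
replacement, independently of the data, so after relabelling it is
$X_1,\dots,X_M$. Raising the $m^\text{th}$ likelihood factor to a power
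$w_m\geq0$ and dropping the unselected data gives the coreset posterior $\pi_w$
in place of the full posterior $\pi$:
\begin{equation}\label{eq:posteriors}
\pi_w=\Norm\left(\frac{\sum_{m=1}^M w_mX_m}{1+W},\,\frac{I}{1+W}\right),
\qquad
\pi=\Norm\left(\frac{N\bX}{1+N},\,\frac{I}{1+N}\right),
\qquad W=\sum_{m=1}^M w_m.
\end{equation}
The optimal weights $w^\star$ minimize $\kl{\pi_w}{\pi}$ over $w\in\reals_+^M$.
A minimizer exists, since the divergence is continuous in $w$ and tends to
infinity as $W\to\infty$. We study the failure probability
\[
p_{N,M}=\Pr\left(\kl{\pi_{w^\star}}{\pi}\neq0\right).
\]
By \eqref{eq:posteriors}, $\pi_w=\pi$ if and only if $W=N$ and
$\sum_m w_mX_m=N\bX$, that is, if and only if $w/N$ expresses $\bX$ as a convex
combination of the subsample. Hence
\begin{equation}\label{eq:hull}
p_{N,M}=\Pr\left(\bX\notin\conv\{X_1,\dots,X_M\}\right).
\end{equation}

\subsection{Gaussian convex hulls}\label{sec:hulls}

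Throughout, $Z_1,\dots,Z_M$ are i.i.d.\ $\Norm(0,I)$ in $\reals^d$, and
\[
K=\conv\{Z_1,\dots,Z_M\},\qquad \bZ=\frac1M\sum_{m=1}^M Z_m\in K.
\]
Wendel's formula \cite{Wendel62} states that for $M\geq d$,
\begin{equation}\label{eq:wendel}
\Pr(0\notin K)=2^{1-M}\sum_{k=0}^{d-1}\binom{M-1}{k}.
\end{equation}
We use \eqref{eq:wendel} only to discuss sharpness in Section~\ref{sec:sharp}.
The proof of the main result does not rely on it.

\section{Exact coresets via shrinkage}\label{sec:main}

We first state the bound and its consequence for logarithmic subsamples, then
describe the two steps of the proof, and finally determine the best guarantee
that is uniform in $N$.

\subsection{Failure probability}

Proposition~\ref{prop:main} shows that the failure probability decays
geometrically in the size of the subsample, whatever the size of the dataset.

\begin{proposition}\label{prop:main}
For every $\theta_0\in\reals^d$ and all integers $1\leq d\leq M\leq N$,
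\[
\Pr\left(\kl{\pi_{w^\star}}{\pi}\neq0\right)\leq\binom{M}{d-1}2^{d-M}.
\]
\end{proposition}

Substituting the coreset size prescribed in \cite{Chen22} gives the following.

\begin{corollary}\label{cor:original}
Fix $d\geq1$ and $C\in\reals$, and let $A_d=e^{d/2}d^{3/2}\log(1+d)$. Let $M$
be $\log_2\left(A_dN^d(\log N)^{-d/2}\right)+C$, rounded to an integer in
either direction. Then $p_{N,M}=O\left(N^{-d}(\log N)^{3d/2-1}\right)$, and so
\[
\lim_{N\to\infty}
\frac{\Pr\left(\kl{\pi_{w^\star}}{\pi}\neq0\right)}{N^{-d/2}(\log N)^{d/2}}=0.
\]
\end{corollary}

Proposition~3.1 of \cite{Chen22} asserts that the limit superior of this ratio
is at most $1$ when $\theta_0=0$ and $C$ is a particular universal constant.
It is therefore contained in Corollary~\ref{cor:original}.

\subsection{Shrinkage and coin flips}

The first step replaces the full-data mean with the origin.

\begin{lemma}\label{lem:shrink}
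For $1\leq M\leq N$ and $c=1-\sqrt{1-M/N}$,
\[
p_{N,M}=\Pr\left(c\bZ\notin K\right)\leq\Pr(0\notin K).
\]
\end{lemma}

Intuitively, the subsample is part of the dataset, so it pulls $\bX$ towards
itself. The remaining observations add noise, but the pull is enough to
compensate. The lemma makes this precise: the target may be taken to lie on the
segment from the origin to $\bZ$, and $\bZ$ always belongs to the hull.

The second step bounds the probability of missing the origin.

\begin{lemma}\label{lem:origin}
For $M\geq d$, $\Pr(0\notin K)\leq\binom{M}{d-1}2^{d-M}$.
\end{lemma}

The reason is that a hyperplane through the origin with all the points on one
side can be tilted until it rests on $d-1$ of them. Once those are fixed, each
of the others chooses its side by a fair coin flip.

\subsection{Sharpness}\label{sec:sharp}

The inequality in Lemma~\ref{lem:shrink} becomes an equality in the large-data
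limit.

\begin{proposition}\label{prop:sharp}
For fixed $M\geq d$, the probability $p_{N,M}$ is nondecreasing in $N\geq M$,
and
\[
\lim_{N\to\infty}p_{N,M}=2^{1-M}\sum_{k=0}^{d-1}\binom{M-1}{k}.
\]
\end{proposition}

For example, $2d$ points support an exact coreset with probability at least
$1/2$ for every $N\geq 2d$, and the constant $1/2$ cannot be improved. For
fixed $d$ and $M\to\infty$, the ratio of the bound in
Proposition~\ref{prop:main} to this limit tends to $2^{d-1}$. Thus the
logarithmic coreset size in \cite{Chen22} is the price of asking for a failure
probability that is polynomially small in $N$. At a fixed confidence level,
the size need not grow with $N$ at all.

\section{Conclusion}\label{sec:conclusion}

We proved the exact coreset theorem of \cite{Chen22} using a covariance
identity, convexity, and a union bound over fair coin flips. The argument has
no parameters to tune and gives a nonasymptotic bound that is uniform in the
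size of the dataset. Its main limitation is that it deduces equality of
distributions from equality of covariances, which relies on the data being
Gaussian. It therefore does not replace the more general results of
\cite{Naik22,Campbell24}. Like the original theorem, it concerns the optimal
weights, and does not show that a given training procedure finds them.

\appendix

\section{Failure probability upper bound proof}\label{sec:upper}

\begin{proof}[Proof of Lemma~\ref{lem:shrink}]
The families $(X_m-\bX)_{m=1}^M$ and $(Z_m-c\bZ)_{m=1}^M$ are each jointly
Gaussian with mean zero. The covariance between their $m^\text{th}$ and
$k^\text{th}$ members is, respectively,
\[
\left(\delta_{mk}-\frac1N\right)I
\qquad\text{and}\qquad
\left(\delta_{mk}-\frac{2c-c^2}{M}\right)I.
\]
Since $2c-c^2=1-(1-c)^2=M/N$, the two families have the same distribution.
Their convex hulls therefore miss the origin with the same probability, which
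by \eqref{eq:hull} means that $p_{N,M}=\Pr(c\bZ\notin K)$. Finally, $\bZ\in K$
and $0\leq c\leq1$, so by convexity $0\in K$ implies $c\bZ\in K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:origin}]
Almost surely, any $d$ of the $Z_m$ are linearly independent. If $0\notin K$,
there is a vector $u\neq0$ with $u^TZ_m\geq0$ for all $m$. Choose one for which
$S=\{m:u^TZ_m=0\}$ is as large as possible. Linear independence gives
$|S|\leq d-1$. If $|S|\leq d-2$, take $v\neq0$ orthogonal to $u$ and to every
$Z_m$ with $m\in S$. The points span $\reals^d$, so after possibly negating $v$
we have $v^TZ_m<0$ for some $m\notin S$. Increasing $t$ from $0$ until
$u+tv\neq0$ first becomes orthogonal to a further point keeps all inner
products nonnegative and enlarges $S$, a contradiction. Hence $|S|=d-1$, and
the other $M-d+1$ points lie strictly on one side of the hyperplane spanned by
$(Z_m)_{m\in S}$.

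For a fixed set $S$ of size $d-1$, condition on $(Z_m)_{m\in S}$. The other
points fall on the two sides of this hyperplane independently and with equal
probability, so they all fall on the same side with probability
$2\cdot2^{-(M-d+1)}=2^{d-M}$. Sum over the $\binom{M}{d-1}$ choices of $S$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main} and
Corollary~\ref{cor:original}]
The two lemmas give the proposition. For the size in the corollary, we have
$d\leq M\leq N$ for all large $N$, and
\[
\binom{M}{d-1}\leq M^{d-1}=O\left((\log N)^{d-1}\right),
\qquad
2^{d-M}=O\left(N^{-d}(\log N)^{d/2}\right).
\]
Multiplying gives the stated rate. Its ratio to $N^{-d/2}(\log N)^{d/2}$ is
$O\left(N^{-d/2}(\log N)^{d-1}\right)$, which tends to $0$.
\end{proof}

\section{Sharpness proof}\label{sec:lower}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Since $K$ is closed, convex, and contains $\bZ$, the set
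$\{t\in[0,1]:t\bZ\in K\}$ is an interval $[\tau,1]$, where the random variable
$\tau$ does not depend on $N$. By Lemma~\ref{lem:shrink},
\[
p_{N,M}=\Pr\left(\tau>1-\sqrt{1-M/N}\right).
\]
The threshold decreases to $0$ as $N\to\infty$, so $p_{N,M}$ increases to
$\Pr(\tau>0)=\Pr(0\notin K)$, whose value is given by \eqref{eq:wendel}.
\end{proof}

\end{document}
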